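# A Parity Law for Network Motifs Conditioned on Smaller Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical test for a network motif of size $k$ compares a network with a uniform random graph having the same degrees and the same counts of all smaller patterns. We show that, on large sparse undirected networks, this null model can solve a hidden optimization problem. Let $k\ge5$, and suppose that the network has uniformly integrable degrees, few induced diamonds and few short induced cycles other than triangles. Then the random graph asymptotically maximizes $\sum_e 2/(t_e+2)$, where $t_e$ is the number of triangles on the edge $e$.

As a consequence, the verdict of the test may depend only on the parity of $k$. Plant cliques of at least $k-2$ different sizes, each at least three, in a sparse blockmodel on $n$ vertices, in any fixed proportions and at a small enough density. The $k$-clique is then declared over-represented if $k$ is odd and under-represented if $k$ is even, with a $p$-value at most $n^{-cn}$. For $k=4$, no assumption on diamonds or cycles is needed. Under a third moment condition on the degrees, every connected network with linearly many triangles has a motif of size four, and its $4$-cliques are declared under-represented.

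## 1. Introduction

A small pattern is called a *network motif* when it occurs in a network much more often than in comparable random graphs (Milo et al., 2002). Motifs are commonly read as the units from which the network was assembled. That reading depends on the random graphs used for the comparison, as Artzy-Randrup et al. (2004) emphasized.

One difficulty is that a pattern can be frequent merely because one of its parts is. To remove this effect, Milo et al. test patterns of size $k$ against random graphs that keep both the degrees and the counts of the smaller patterns. Birmelé (2012) notes that this procedure had been implemented only for $k\le4$. He proposes a local alternative based on the *themes* of Zhang et al. (2005), which are families of occurrences of a pattern extending one occurrence of a subpattern. It remains to understand what the original conditional test would report if it were carried out exactly.

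The earlier work that we know of deals with triangles and four-cycles. Nishimura (2017) and Preti et al. (2023) show that small rewiring moves may fail to connect the set of admissible graphs. Foster et al. (2010) observe numerically that ensembles with fixed degrees and many triangles develop dense clusters. The closest result is due to van der Hoorn, Lippner and Mossel (2022). They prove that a random regular graph of fixed degree with linearly many triangles consists essentially of disjoint cliques and an almost triangle-free part. We know of no corresponding description when all patterns up to a larger size are fixed.

This paper gives such a description for every size, on networks that are locally made of cliques. The global test turns out to be governed by the local statistic of Birmelé. Let $t_e$ be the order of the triangle theme at an edge $e$, that is, the number of triangles containing $e$. The argument has four steps.

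- We show that the number of admissible graphs is controlled, on the scale $n^{\Theta(n)}$, by $\rho=\sum_e2/(t_e+2)$. The upper bound uses the edge exposure idea of van der Hoorn et al. The lower bound rewires the graph according to local types, in the spirit of Bordenave and Caputo (2015), and keeps every count exactly.
- For $k\ge5$, uniformly integrable degrees, and few induced diamonds and short induced cycles of length at least four, we deduce that the null model maximizes $\rho$ (Theorem 3.1).
- Under a stronger integrability condition, the conditioning fixes the moments of the theme orders up to order $k-3$, and the number of $k$-cliques is given by the next moment. The derivatives of $1/(t+2)$ alternate in sign. The null model therefore maximizes a weighted count of $k$-cliques for even $k$ and minimizes it for odd $k$ (Theorem 3.2).
- For sparse blockmodels with a small density of planted cliques of sufficiently many sizes, we determine the verdict on the $k$-clique. It depends only on the parity of $k$ (Theorem 4.2).

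For $k=4$ we describe the null model from the degree distribution and the number of triangles alone (Theorem 4.1). All results are asymptotic and concern undirected graphs.

Section 2 sets up the test and proves the upper bound. Section 3 gives the lower bound and the extremal principle. Section 4 draws the consequences for motif detection. The longer proofs are in the appendices.

## 2. Methods

### 2.1. Conditional network motifs

We consider a sequence of simple undirected graphs $G=G_n$ on $\{1,\dots,n\}$, with degrees $d_v$. An integer $k\ge4$ is fixed, and $n\to\infty$.

A *pattern* is a connected graph $\mathbf m$, and $N(\mathbf m,G)$ is the number of vertex sets of $G$ inducing a copy of $\mathbf m$. We write $K_j$ for the clique on $j$ vertices. The *diamond* is $K_4$ minus an edge, and the *paw* is a triangle with a pendant edge.

Let $\mathcal F_k(G)$ be the set of graphs $H$ on $\{1,\dots,n\}$ in which every vertex has the same degree as in $G$ and
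$$N(\mathbf m,H)=N(\mathbf m,G)\quad\text{for every pattern }\mathbf m\text{ with at most }k-1\text{ vertices.}$$
The null model for size $k$ is a uniform element $\mathbf H$ of $\mathcal F_k(G)$. The $p$-value of a pattern $\mathbf m$ of size $k$ is $\mathbb P(N(\mathbf m,\mathbf H)\ge N(\mathbf m,G))$.

We call $\mathbf m$ a *strong motif* if, for some $c>0$ and all large $n$,
$$\mathbb P\big(N(\mathbf m,\mathbf H)\ge N(\mathbf m,G)-cn\big)\le n^{-cn}.$$
We call it a *strong anti-motif* if instead $\mathbb P\big(N(\mathbf m,\mathbf H)\le N(\mathbf m,G)+cn\big)\le n^{-cn}$. When $G$ is itself random, the inequality is required to hold with probability tending to one, for a non-random $c$.

### 2.2. The networks under study

Sparsity is expressed by uniform integrability. For $r\ge1$, consider the condition
$$\lim_{L\to\infty}\limsup_{n\to\infty}\frac1n\sum_{v:\,d_v>L}d_v^{\,r}=0.\tag{$U_r$}$$

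**Lemma 2.1.** *Assume $(U_r)$, and fix $\delta>0$ and an integer $\ell\ge0$. There is $\eta>0$ such that the following holds for large $n$, in every graph with the degrees of $G$. If $|X|\le\eta n$, then the set $X'$ of vertices within distance $\ell$ of $X$ satisfies $|X'|\le\delta n$ and $\sum_{v\in X'}d_v^{\,r}\le\delta n$.*

**Proof.** We have $\sum_{v\in X}d_v^{\,r}\le L^r|X|+\sum_{d_v>L}d_v^{\,r}$, which gives the case $\ell=0$. The set $X$ has at most $\sum_{v\in X}d_v$ neighbours, so we can iterate. ∎

A *defect* is an induced diamond or an induced cycle of length between $4$ and $k-1$. A graph has no induced diamond and no induced cycle of length at least four exactly when all its blocks are cliques (Bandelt and Mulder, 1986). A network with $o(n)$ defects is therefore made, at small scales, of edges and cliques glued along single vertices. This covers locally tree-like networks and the clique models of Bollobás, Janson and Riordan (2011), in which cliques may represent complexes, households or teams.

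### 2.3. Theme orders and the number of graphs

For an edge $e$ of a graph $H$, let $t_e$ be the number of common neighbours of its ends. Define
$$\mu_H=\sum_{e}\delta_{t_e},\qquad \rho(H)=\sum_e\frac2{t_e+2}=\int\frac{2}{t+2}\,d\mu_H(t).$$
A maximal clique on $j$ vertices that shares no edge with another one contributes $j-1$ to $\rho$.

Let $\gamma_\ell(H)$ be the largest number of vertex-disjoint cycles of length at most $\ell$ whose vertices lie in no triangle.

**Proposition 2.1.** *Assume $(U_1)$, and fix $\ell\ge4$ and $\delta>0$. For large $n$ and every $x$, at most $n^{x+\delta n}$ graphs $H$ with the degrees of $G$ satisfy $\rho(H)-\gamma_\ell(H)\le x$.*

**Proof.** We first count all graphs with maximum degree at most $L$ and $\rho\le x$. Order the vertices uniformly at random. Call an edge *free* if no common neighbour precedes both of its ends. This has probability $2/(t_e+2)$. By Markov's inequality, there are at most $x+1$ free edges with probability at least $1/(\rho+1)\ge n^{-2}$. Hence one fixed order has this property for a proportion at least $n^{-2}$ of the graphs.

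Encode such a graph by listing, for each vertex $u$ in turn, its later neighbours. There are at most $(L+1)^2$ choices for the numbers of free and non-free edges in this list. A free edge has at most $n$ possible ends. A non-free edge closes a path of length two that is already known, so it has at most $L^2$ possible ends. The total number of graphs is thus at most $n^xe^{O(n)}$.

The same bound holds under the condition $\rho-\gamma_\ell\le x$. Indeed, deleting one edge from each of the $\gamma_\ell$ cycles lowers $\rho$ by exactly $\gamma_\ell$. The deleted edges form a matching and join vertices that remain at distance less than $\ell$, so they can be restored in $e^{O(n)}$ ways.

In general, let $B=\{v:d_v>L\}$, and obtain $H'$ from $H$ by deleting the edges at $B$. Given $H'$, there are at most $n^{\sum_{v\in B}d_v}$ choices for $H$. An edge of $H'$ changes its theme order only if both its ends have a neighbour in $B$. Also, $\gamma_\ell(H')\ge\gamma_\ell(H)-|B|$. By Lemma 2.1, these errors add at most $\delta n/2$ to the exponent when $L$ is large. ∎

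## 3. Lower bound and extremal principle

Proposition 2.1 ignores the constraints on patterns. It is nevertheless tight for graphs with few defects, whatever the value of $k$.

**Proposition 3.1.** *Assume $(U_1)$. For every $\delta>0$ there is $\eta>0$ such that, for large $n$,*
$$|\mathcal F_k(G)|\ge n^{\rho(G')-\delta n}$$
*for every $G'\in\mathcal F_k(G)$ with at most $\eta n$ vertices in defects.*

The proof is in Appendix A.

When $k\ge5$, all defects have at most $k-1$ vertices, so their number is constant on $\mathcal F_k(G)$. If $G$ has $o(n)$ defects, we may therefore apply Proposition 3.1 to a graph maximizing $\rho$. Using both propositions with $\delta/4$ in place of $\delta$ gives the following principle.

**Theorem 3.1.** *Let $k\ge5$. Assume $(U_1)$ and that $G$ has $o(n)$ defects. Let $\rho^*$ be the maximum of $\rho$ on $\mathcal F_k(G)$. Then $|\mathcal F_k(G)|=n^{\rho^*+o(n)}$, and for every $\delta>0$ and large $n$,*
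$$\mathbb P\big(\rho(\mathbf H)\le\rho^*-\delta n\big)\le n^{-\delta n/2}.$$

To interpret this, assume also $(U_{k-1})$. If an edge lies in no induced diamond, the common neighbours of its ends form a clique. The edge then lies in exactly $\binom{t_e}{i-2}$ cliques of size $i$. The contribution of the other edges is at most the sum of $d_v^{\,i-1}$ over a set of $o(n)$ vertices. Hence, uniformly on $\mathcal F_k(G)$,
$$\int\binom t{i-2}\,d\mu_H=\binom i2N(K_i,H)+o(n),\qquad 2\le i\le k.\tag{3.1}$$
So the moments of $\mu_H$ of orders $0,\dots,k-3$ are fixed up to $o(n)$.

Let $P$ be a monic polynomial of degree $k-2$. Then $(P(-2)-P(t))/(t+2)$ is a polynomial of degree $k-3$. For $H,H'\in\mathcal F_k(G)$ we obtain
$$\frac{P(-2)}2\big(\rho(H)-\rho(H')\big)=\int\frac{P(t)}{t+2}\,d(\mu_H-\mu_{H'})+o(n),\tag{3.2}$$
$$\frac{k!}2\big(N(K_k,H)-N(K_k,H')\big)=\int P\,d(\mu_H-\mu_{H'})+o(n).\tag{3.3}$$

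Now define
$$R_k(H)=\frac2{k-1}\sum_e\frac1{t_e+2}\binom{t_e}{k-2}.$$
Up to $o(n)$, this counts the $k$-cliques of $H$, each with weight $k/j$, where $j$ is the size of the maximal clique containing it. Take $P(t)=t(t-1)\cdots(t-k+3)$, so that $P(-2)=(-1)^k(k-1)!$. Then (3.2) reads
$$\rho(H)-\rho(H')=(-1)^k\big(R_k(H)-R_k(H')\big)+o(n).\tag{3.4}$$
Combined with Theorem 3.1, this proves the next statement.

**Theorem 3.2.** *Let $k\ge5$. Assume $(U_{k-1})$ and that $G$ has $o(n)$ defects. For every $\delta>0$ and large $n$, with probability at least $1-n^{-\delta n/4}$, the value $R_k(\mathbf H)$ is within $\delta n$ of*

- *the maximum of $R_k$ on $\mathcal F_k(G)$, if $k$ is even;*
- *the minimum of $R_k$ on $\mathcal F_k(G)$, if $k$ is odd.*

The observed network belongs to $\mathcal F_k(G)$. For this statistic, it is thus compared with an endpoint of the range of possible values.

Table 1 shows the mechanism in its simplest form. In each row, the two collections contain the same number of $i$-cliques for every $2\le i\le k-1$. Their values of $\rho$ differ by one, which is worth a factor of order $n$ in the number of graphs.

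| $k$ | With a $k$-clique | $\rho$ | Without a $k$-clique | $\rho$ |
|---|---|---|---|---|
| 4 | $K_4+6K_2$ | **9** | $4K_3$ | 8 |
| 5 | $K_5+10K_3$ | 24 | $5K_4+10K_2$ | **25** |
| 6 | $K_6+15K_4+15K_2$ | **65** | $6K_5+20K_3$ | 64 |
| 7 | $K_7+21K_5+35K_3$ | 160 | $7K_6+35K_4+21K_2$ | **161** |

*Table 1. Collections of edge-disjoint cliques with equal counts of smaller cliques. The larger value of $\rho$ is in bold.*

## 4. Consequences for motif detection

### 4.1. Patterns of size four

For $k=4$, the null model fixes exactly the degrees and the number of triangles. Diamonds are not controlled, so Theorem 3.1 does not apply. However, the maximization of $\rho$ can be solved directly.

Suppose that the proportion of vertices of degree $d$ tends to $p_d$ for every $d$, and that $N(K_3,G)/n\to\tau\in(0,\infty)$. We consider two cases.

- Under $(U_2)$, we have $3\tau\le\sum_d\binom d2p_d$. Let $(q_d)_{d\ge2}$ be the sequence with $\sum_d\binom d2q_d=3\tau$ obtained by using the highest degrees first. That is, for some $D\ge2$, we have $q_d=0$ for $d<D$, $0\le q_D\le p_D$, and $q_d=p_d$ for $d>D$.
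- If $(U_1)$ holds and $\sum_dd^2p_d=\infty$, let $q_d=0$ for all $d$.

**Theorem 4.1.** *Let $k=4$, and assume one of these two cases. For all $\delta>0$ and $\ell\ge4$ there is $c>0$ such that, for large $n$, with probability at least $1-n^{-cn}$:*

1. *for each $d\ge2$, the number of vertices of $\mathbf H$ whose component is $K_{d+1}$ is within $\delta n$ of $q_dn$;*
2. *at most $\delta n$ vertices outside clique components lie on a cycle of length at most $\ell$.*

The proof is in Appendix B.1. For regular graphs, the splitting into cliques and an almost triangle-free part is the theorem of van der Hoorn et al. (2022).

In the first case, almost all vertices of degree above $D$ leave the rest of the network and form isolated cliques. Their triangle themes have the largest possible order. Thus aggregation of occurrences, which Dobrin et al. (2004) observed in a regulatory network, can be created by the conditioning alone. In the second case, all triangles move to a vanishing proportion of the vertices.

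**Corollary 4.1.** *Let $k=4$. Assume $(U_3)$, and that $\Omega(n)$ triangles of $G$ lie outside the components of $G$ that are cliques. Then:*

1. *$K_4$ is a strong anti-motif;*
2. *each of the paw, the diamond and the four-cycle is a strong motif if it has $\Omega(n)$ occurrences in $G$;*
3. *for some $c>0$ and all large $n$, the paw or the diamond has a $p$-value at most $n^{-cn}$.*

The proof is in Appendix B.2. The assumption on triangles holds for every connected sparse network with linearly many triangles. Nothing is assumed about how the network was generated.

### 4.2. Blockmodels with planted cliques

Fix $0<a\le b$. Let $G_0$ have independent edges, with probabilities between $a/n$ and $b/n$. This includes the undirected blockmodels of Birmelé (2012) with connection probabilities of order $1/n$.

Fix weights $w_3,\dots,w_J\ge0$ and a density $\varepsilon>0$. For each $j$, draw $\lfloor\varepsilon w_jn\rfloor$ tuples of $j$ independent uniform vertices, and turn each tuple into a clique, ignoring repetitions. Let $G$ be the union of $G_0$ and these cliques.

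**Theorem 4.2 (parity law).** *Let $k\ge4$. Suppose that at least $k-2$ of the weights are positive, or that $k$ is even and at least $k-3$ are. There is $\varepsilon_0=\varepsilon_0(k,a,b,w)>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0)$,*

- *$K_k$ is a strong motif of $G$ if $k$ is odd;*
- *$K_k$ is a strong anti-motif of $G$ if $k$ is even.*

*If $k=4$, or if $k$ is even and $J\le k$, the conclusion holds for every $\varepsilon>0$.*

The proof is in Appendix C.

For example, plant cliques of all sizes from $3$ to $10$, at a small density and in arbitrary positive proportions. The test reports $K_5,K_7,K_9$ as over-represented and $K_4,K_6,K_8,K_{10}$ as under-represented.

As a second example, plant cliques of sizes $3$, $4$, $5$ and $6$ at any density, with $99\%$ of them of size $6$. The $6$-clique is the main building block of this network, and the test declares it significantly rare.

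Some assumption on the network is necessary. If $G$ is a disjoint union of cliques, every graph in $\mathcal F_k(G)$ is isomorphic to $G$, and all $p$-values equal one.

## 5. Conclusion

Conditioning on smaller patterns is meant to remove their influence from the test. On the sparse networks studied here, it also introduces a strong preference of its own, described by the theme orders through $\rho$. The test remains exact for its null distribution. In the settings of Corollary 4.1 and Theorem 4.2, however, its verdict on cliques is known in advance and does not indicate which cliques built the network.

Our results concern the uniform distribution on $\mathcal F_k(G)$. A rewiring algorithm that does not reach this distribution may give other answers. We have not treated directed graphs, networks with many defects when $k\ge5$, or the general parity law at large densities. The results also suggest studying the null model weighted by $n^{-\rho}$, which is designed to cancel the preference found here.

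## References

Angluin, D. (1980). Local and global properties in networks of processors. *Proc. 12th ACM STOC*, 82–93.

Artzy-Randrup, Y., Fleishman, S. J., Ben-Tal, N. and Stone, L. (2004). Comment on "Network motifs: simple building blocks of complex networks" and "Superfamilies of evolved and designed networks". *Science* **305**, 1107.

Bandelt, H.-J. and Mulder, H. M. (1986). Distance-hereditary graphs. *J. Combin. Theory Ser. B* **41**, 182–208.

Birmelé, E. (2012). Detecting local network motifs. *Electron. J. Stat.* **6**, 908–933. arXiv:1007.1410.

Bollobás, B., Janson, S. and Riordan, O. (2011). Sparse random graphs with clustering. *Random Structures Algorithms* **38**, 269–323.

Bordenave, C. and Caputo, P. (2015). Large deviations of empirical neighborhood distribution in sparse random graphs. *Probab. Theory Related Fields* **163**, 149–222.

Dobrin, R., Beg, Q. K., Barabási, A.-L. and Oltvai, Z. N. (2004). Aggregation of topological motifs in the *Escherichia coli* transcriptional regulatory network. *BMC Bioinformatics* **5**, 10.

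Foster, D., Foster, J., Paczuski, M. and Grassberger, P. (2010). Communities, clustering phase transitions, and hysteresis: pitfalls in constructing network ensembles. *Phys. Rev. E* **81**, 046115. arXiv:0911.2055.

van der Hoorn, P., Lippner, G. and Mossel, E. (2022). Regular graphs with many triangles are structured. *Electron. J. Combin.* **29**(1).

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.

Milo, R., Shen-Orr, S., Itzkovitz, S., Kashtan, N., Chklovskii, D. and Alon, U. (2002). Network motifs: simple building blocks of complex networks. *Science* **298**, 824–827.

Nishimura, J. (2017). Swap connectivity for two graph spaces between simple and pseudo graphs and disconnectivity for triangle constraints. arXiv:1704.01951.

Prékopa, A. (1990). The discrete moment problem and linear programming. *Discrete Appl. Math.* **27**, 235–254.

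Preti, G., De Francisci Morales, G. and Riondato, M. (2023). An impossibility result for Markov chain Monte Carlo sampling from micro-canonical bipartite graph ensembles. arXiv:2308.10838.

Zhang, L. V. et al. (2005). Motifs, themes and thematic maps of an integrated *Saccharomyces cerevisiae* interaction network. *J. Biol.* **4**, 6.

## Appendix A. Proof of the lower bound

Let $Z$ be the set of vertices of $G'$ that lie in a defect or have degree greater than $L$. By Lemma 2.1, we can choose $L$ large and $\eta$ small so that at most $\delta n/2$ edges have an end within distance $3k$ of $Z$ in $G'$. Constants below depend on $k$ and $L$.

### A.1. The incidence graph

Let $I$ be the bipartite graph whose nodes are the vertices of $G'$ and its maximal cliques of size at least two, joined by membership. The *projection* of a bipartite graph on these nodes joins two vertices when they have a common neighbour. The projection of $I$ is $G'$. Distances are now measured in the bipartite graph, and a cycle is *short* if its length is at most $2k-2$.

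We claim that every short cycle $v_1Q_1\dots v_lQ_l$ of $I$ meets $Z$. If some edge $v_iv_{i+1}$ lies in two maximal cliques, it lies in an induced diamond. Otherwise $l\ge3$, and $v_1,\dots,v_l$ induce a $2$-connected graph. This graph is not complete, since the $Q_i$ would then coincide. It therefore contains a defect, which proves the claim.

The maximal cliques through a vertex outside $Z$ share no other vertex. Hence every node at distance at least two from $Z$ has degree at most $L+1$.

Let $c_0(x)$ record whether the node $x$ is a vertex or a clique. Let $c_{h+1}(x)$ consist of $c_h(x)$ and the multiset of the values of $c_h$ at the neighbours of $x$. The *colour* of $x$ is $c_{2k}(x)$. It determines the ball of radius $2k$ around a lift of $x$ in the universal cover (see Angluin, 1980).

Call a clique *movable* if its distance from $Z$ exceeds $6k$, and call its edges in $I$ movable as well. The *type* of a movable edge is the pair of colours of its ends. The number of types is bounded.

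### A.2. Switches preserve the counts

A *switch* takes two movable edges $vQ$ and $v'Q'$ of the same type, at distance greater than $2k$ in the current graph. It replaces them by $v'Q$ and $vQ'$, which are again regarded as movable. Any sequence of switches has the following properties.

(a) Colours are preserved. Each node keeps the multiset of the original colours of its neighbours, so this follows by induction on $h$.

(b) The edges at nodes within distance less than $6k$ of $Z$ are unchanged. So are the distances to $Z$, truncated at $6k$.

(c) No short cycle is created. A cycle through exactly one new edge contains an old path between the two switched edges, so it is not short. A cycle through both new edges contains either such a path or an old path from $v$ to $Q$ avoiding $vQ$. If the new cycle were short, the latter path would give an old short cycle through $vQ$. By induction that cycle meets $Z$, which contradicts (b).

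We show that the projection stays in $\mathcal F_k(G)$. It suffices to prove that, for each vertex $v$ and each pattern with at most $k-1$ vertices, the number of occurrences containing $v$ is unchanged. The single edge is one such pattern, so this includes the degrees. If $v$ is within distance $3k$ of $Z$, the assertion follows from (b).

Otherwise, let $U\ni v$ be a set of at most $k-1$ vertices that is connected in the projection. Let $T(U)$ be the bipartite graph induced by $U$ and the clique nodes with at least two neighbours in $U$. It is connected and avoids $Z$. Any cycle in it would be short, so it is a tree by (c). Once a lift $\tilde v$ of $v$ is fixed, $T(U)$ lifts uniquely to the universal cover.

Conversely, let $\tilde U\ni\tilde v$ be a connected set of at most $k-1$ vertices in the projection of the cover, and let $U$ be its image. Then $T(\tilde U)$ is connected and maps into $T(U)$. It is therefore contained in the lift of $T(U)$, and since $\tilde U$ maps onto $U$, it equals that lift.

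So the sets $U$ correspond bijectively to the sets $\tilde U$, with the same induced subgraphs. The number of occurrences containing $v$ thus depends only on the colour of $v$, and (a) applies.

### A.3. Counting the outcomes

Regard each movable edge as a labelled slot at a clique, holding a labelled half-edge at a vertex. Consider a type with $h$ slots, and process them in order. At step $i$, either do nothing or switch slot $i$ with a later slot at distance greater than $2k$.

By (b), only a bounded number $C$ of slots are too close. There are thus at least $\max(1,h-i-C)$ choices. Slot $i$ never changes afterwards, so different sequences of choices give different assignments of half-edges to slots. Since $h=O(n)$ and $h!\ge n^he^{-n}$, we obtain $n^he^{-O(n)}$ assignments. Treating all types in turn gives at least
$$n^{\sum_{Q\text{ movable}}|Q|}\,e^{-O(n)}$$
assignments.

Given the projection, the neighbourhood of a movable clique node is a clique on vertices of degree at most $L$. There are at most $2^Ln$ choices for it. Given these neighbourhoods, there are $e^{O(n)}$ assignments. Therefore
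$$|\mathcal F_k(G)|\ge n^{\sum_{Q\text{ movable}}(|Q|-1)}\,e^{-O(n)}.$$
The movable cliques are edge-disjoint, and each contributes $|Q|-1$ to $\rho(G')$. By the choice of $L$ and $\eta$, the remaining edges contribute at most $\delta n/2$. This proves Proposition 3.1. ∎

## Appendix B. Patterns of size four

### B.1. Proof of Theorem 4.1

Let $e(G)$ be the number of edges of $G$, and let $T_v$ be the number of triangles at $v$ in the graph under consideration. Call $v$ *mixed* if $0<T_v<\binom{d_v}2$. We use the following observation.

$(*)$ *If $v$ lies in a triangle, and neither $v$ nor any of its neighbours is mixed, then the component of $v$ is a clique.*

Indeed, the neighbourhood of $v$ is complete. Every neighbour of $v$ then lies in a triangle, so its neighbourhood is complete too.

Suppose first that $(U_2)$ holds and $3\tau=\sum_d\binom d2p_d$. Then $\sum_v\big(\binom{d_v}2-T_v\big)=o(n)$ throughout $\mathcal F_4(G)$, and the theorem follows from $(*)$ and Lemma 2.1. We exclude this case from now on, and put
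$$\kappa(q)=\sum_d\frac{q_d}{d+1}\binom d2.$$

**A comparison graph.** Let $\delta'>0$. There is a finitely supported sequence $(q'_d)_{d\ge2}$ with $0<q'_d<p_d$ on its support, such that
$$\sum_d\binom d2q'_d=3\tau,\qquad\kappa(q')\le\kappa(q)+\delta'.$$
Under $(U_2)$, move $q$ slightly towards the multiple of $p$ having the same triangle sum, then truncate and rescale. In the case of infinite variance, take a multiple of $p$ restricted to a long interval of large degrees.

Form $q'_dn/(d+1)+o(n)$ isolated copies of $K_{d+1}$ on vertices of degree $d$. By adjusting one of these numbers, we can arrange that the number of missing triangles is nonnegative and bounded. For some $d_0\ge2$, linearly many vertices of degree $d_0$ remain unused. Place the missing triangles disjointly on some of them.

Let $B$ consist of the vertices of these extra triangles and all unused vertices of degree greater than $L$. Attach the remaining half-edges of $B$ to distinct unused vertices of degree $d_0$, forming a set $A$. Let $Y$ be the set of all other unused vertices. For large $L$, the total degree of $A$ is an arbitrarily small fraction of that of $Y$.

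Consider the triangle-free graphs on $A\cup Y$ that have no edge inside $A$ and do not exceed the remaining degrees. Choose one, $F$, with the most edges. The unsaturated vertices of $Y$ are pairwise within distance two in $F$, so their number is bounded. Hence $Y$ contains linearly many edges.

If half-edges remain unused, then by parity two do, at vertices $u$ and $v$ which may coincide. Choose an edge $xy$ inside $Y$ at distance greater than three from $u$ and $v$ in $F$. Replacing it by $ux$ and $vy$ contradicts the maximality of $F$. So $F$ completes all degrees.

The resulting graph $G'$ has only the prescribed triangles. It belongs to $\mathcal F_4(G)$, has no defect, and satisfies $e(G)-\rho(G')=\kappa(q')n+o(n)$. By Propositions 2.1 and 3.1, for large $n$,
$$e(G)-\rho(\mathbf H)+\gamma_\ell(\mathbf H)\le(\kappa(q)+3\delta')n$$
with probability at least $1-n^{-\delta'n}$.

**Structure of the near-maximizers.** Since $\delta'$ is arbitrary, it suffices to prove both conclusions, with errors $o(n)$, for any sequence $H\in\mathcal F_4(G)$ satisfying
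$$e(G)-\rho(H)+\gamma_\ell(H)\le\kappa(q)n+o(n).\tag{B.1}$$
We have
$$e(G)-\rho(H)=\sum_v\frac{T_v}{d_v+1}+\sum_v\xi_v,\qquad \xi_v=\frac12\sum_{u\sim v}t_{uv}\Big(\frac1{t_{uv}+2}-\frac1{d_v+1}\Big)\ge0.$$
If $\xi_v=0$, every $t_{uv}$ equals $0$ or $d_v-1$. The neighbourhood of $v$ is then edgeless or complete, so $v$ is not mixed.

In the case of infinite variance, $\kappa(q)=0$. Then (B.1) shows that $\gamma_\ell(H)=o(n)$ and that only $o(n)$ vertices lie in triangles.

Under $(U_2)$, put $h_d=\big|\frac1{d+1}-\frac1{D+1}\big|$. Since $\sum_vT_v=3\tau n+o(n)$,
$$\sum_v\frac{T_v}{d_v+1}=\kappa(q)n+\sum_{d_v<D}h_{d_v}T_v+\sum_{d_v>D}h_{d_v}\Big(\binom{d_v}2-T_v\Big)+o(n).$$
By (B.1), the last two sums, $\sum_v\xi_v$ and $\gamma_\ell(H)$ are all $o(n)$. The numbers $h_d$ with $d\ne D$ are bounded away from zero, and so is $\xi_v$ on mixed vertices of degree $D$.

Hence there are $o(n)$ mixed vertices. Apart from $o(n)$ exceptions, vertices of degree below $D$ lie in no triangle, and those of degree above $D$ have complete neighbourhoods. By $(*)$ and Lemma 2.1, all but $o(n)$ of the vertices in triangles belong to clique components. The total number of triangles then determines the number of such vertices of degree $D$. This proves the first conclusion.

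In both cases, consider the vertices in triangles outside clique components, together with the vertices of a family of cycles attaining $\gamma_\ell(H)$. This set has size $o(n)$ and meets every cycle of length at most $\ell$ outside the clique components. Lemma 2.1 gives the second conclusion. ∎

### B.2. Proof of Corollary 4.1

By passing to subsequences, we may assume that the limits $p_d$ and $\tau$ exist. By $(*)$ and Lemma 2.1, the assumption on triangles implies that $G$ has $\Omega(n)$ mixed vertices.

A vertex $v$ lies in at most $T_v(d_v-2)/3$ copies of $K_4$. If $v$ is mixed, this bound is missed by at least $1/3$. Given $\sum_vT_v$, the sum $\sum_vT_v(d_v-2)$ is largest when the highest degrees are used first. Thus
$$4N(K_4,G)\le n\sum_dq_d\binom d3-\Omega(n).$$
By Theorem 4.1, the clique components alone give $4N(K_4,\mathbf H)\ge n\sum_dq_d\binom d3-\delta n$ with probability at least $1-n^{-cn}$, for any fixed $\delta>0$ and some $c>0$. This proves the first statement.

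An induced paw, diamond or four-cycle contains a vertex on a cycle of length at most four outside the clique components. A vertex $v$ has the largest degree in at most $6d_v^3$ connected sets of four vertices. Theorem 4.1 and Lemma 2.1 therefore show that $\mathbf H$ has at most $\delta n$ such occurrences with probability at least $1-n^{-cn}$. This proves the second statement.

Finally, every mixed vertex is adjacent to all other vertices of some induced paw or diamond. These two patterns together have $\Omega(n)$ occurrences in $G$, which proves the third statement. ∎

## Appendix C. Proof of the parity law

Put $\mu=\sum_jw_j\binom j2\delta_{j-2}$. The following facts hold with probability tending to one.

- **(F1)** We have $\sum_ve^{d_v}\le Cn$, where $C$ does not depend on $\varepsilon$ when $\varepsilon\le1$.
- **(F2)** The graph $G$ has $o(n)$ defects. Moreover, $\int g\,d\mu_G=\varepsilon n\int g\,d\mu+o(n)$ for every fixed $g$ of polynomial growth with $g(0)=0$.

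For (F1), $d_v$ is at most its degree in $G_0$ plus $J$ times the number of tuple entries equal to $v$. The sums over $v$ of fixed exponentials of these two variables have mean and variance $O(n)$.

For (F2), consider the hypergraph formed by the edges of $G_0$ and the planted tuples. Its expected number of cycles of length at most $k$ is bounded, as is the expected number of tuples with a repetition. Every defect meets such a cycle. So does every edge that lies in two hyperedges or in a triangle outside its hyperedge. Lemma 2.1 and (F1) then give (F2).

For $k=4$, linearly many planted cliques have an edge leaving them, and Corollary 4.1 proves the theorem for every $\varepsilon$. From now on $k\ge5$.

### C.1. A moment problem

This step is a discrete form of the Chebyshev–Markov moment problem (Karlin and Studden, 1966; Prékopa, 1990). Put
$$s=k-2,\qquad\sigma=(-1)^{k+1},\qquad M=J-1.$$
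The measure $\mu$ is supported in $\{1,\dots,M-1\}$, and the assumption on the weights gives $M\ge s$.

Among the nonnegative measures on $\{0,\dots,M\}$ with the same moments of orders $0,\dots,s-1$ as $\mu$, let $\nu$ minimize $\sigma\int t^s\,d\nu$. The dual linear program ranges over polynomials of degree less than $s$ that are at most $\sigma t^s$ on $\{0,\dots,M\}$. Its constraint matrix has rank $s$, so it has an optimal vertex, at which $s$ constraints are tight. By complementary slackness, we obtain a monic polynomial $P$ of degree $s$ such that

- $P$ has $s$ distinct roots, all in $\{0,\dots,M\}$;
- $\sigma P\ge0$ on $\{0,\dots,M\}$;
- $P$ vanishes on the support of $\nu$.

The location of the roots gives $\sigma P(-2)<0$, $\sigma P(0)\le0$, and $0\le P(t)\le t^s$ for $t\ge M$. Hence $P(0)=0$, and also $P(M)=0$ when $k$ is even. So $P$ has at most $k-3$ roots in $\{1,\dots,M-1\}$, and at most $k-4$ when $k$ is even. By the assumption on the weights,
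$$\alpha=\int|P|\,d\mu>0,\qquad\beta=\int\frac{|P(t)|}{t+2}\,d\mu>0.$$

For $2\le j\le J+1$, define $w'_j=\nu(\{j-2\})/\binom j2$, and set $w_2=w_{J+1}=0$. Since $\binom j2\binom{j-2}{i-2}=\binom i2\binom ji$, the equality of moments gives
$$\sum_j(w'_j-w_j)\binom ji=0,\qquad2\le i\le k-1.\tag{C.1}$$

### C.2. An exact exchange

**Lemma C.1.** *For every $\varepsilon>0$ there is $\theta\in(0,1)$ such that, with probability tending to one, $\mathcal F_k(G)$ contains a graph $G'$ with*
$$\mu_{G'}=\mu_G+\theta\varepsilon n(\nu-\mu)+O(1),$$
*the error being supported in $\{0,\dots,M\}$. As $\varepsilon\to0$, one can take $1-\theta=O(\lambda^{-2})$, where $\lambda=\log(1/\varepsilon)$.*

**Proof.** Call the planted tuples *old*. For each $j$, draw independently $\lfloor\varepsilon w'_jn\rfloor$ *new* tuples of size $j$. Call every entry of an old or new tuple a *mark*, and put $W=\sum_jj(w_j+w'_j)$.

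Fix an integer $L\ge0$. The *shape* of a vertex is the rooted isomorphism class of its ball of radius $k$ in $G_0$. A vertex is *tame* if all vertices of this ball have degree at most $L$ in $G_0$, and at least $\eta n$ such vertices share its shape. There are finitely many shapes with degrees at most $L$. The second requirement therefore discards an arbitrarily small proportion of vertices if the constant $\eta>0$ is small. A tuple is *clean* if each of its marks is at a tame vertex whose ball contains no other mark.

*Supply of clean tuples.* Condition on $G_0$. For a shape $\chi$ with $|\chi|$ vertices, let $\pi_\chi$ be the proportion of vertices that are tame with shape $\chi$, multiplied by $e^{-\varepsilon W|\chi|}$. Put $\pi=\sum_\chi\pi_\chi$. The expected number of clean old tuples with shapes $\boldsymbol\chi=(\chi_1,\dots,\chi_j)$ is
$$\varepsilon w_jn\prod_i\pi_{\chi_i}+o(n).$$
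Moving one mark changes this number by a bounded amount, so it is concentrated by the bounded differences inequality. The same holds for new tuples, with $w'_j$ in place of $w_j$.

*Effect of a clean tuple.* Let $Q$ be clean, and let $\Gamma$ consist of $G_0$ and the cliques on any collection of other tuples. Adding the clique $Q$ to $\Gamma$ creates $\binom{|Q|}2$ edges of theme order $|Q|-2$ and changes no other theme order.

Consider a set of at most $k-1$ vertices. If it meets $Q$ in at most one vertex, its induced graph does not change. If it meets $Q$ in a set $S$ with $|S|\ge2$, it is disconnected in $\Gamma$. It becomes connected exactly when it is a union of connected subsets of $G_0$, one rooted at each vertex of $S$. By cleanness, rooted subsets of total size at most $k-1$ are automatically disjoint and non-adjacent in $\Gamma$.

Thus the change in any pattern count of size at most $k-1$ is a sum over the subsets $S\subseteq Q$ with $2\le|S|\le k-1$. Each term depends only on the multiset of shapes in $S$.

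*Exchanging the cliques.* For a sequence $\boldsymbol\chi$ of $j$ shapes, put
$$z(\boldsymbol\chi)=\theta\varepsilon n\,(w'_j-w_j)\prod_{i=1}^j\frac{\pi_{\chi_i}}\pi.$$
By (C.1), for every multiset $X$ of between $2$ and $k-1$ shapes,
$$\sum_{\boldsymbol\chi}z(\boldsymbol\chi)\,\#\{S:\text{the entries of }\boldsymbol\chi\text{ indexed by }S\text{ form }X\}=0.$$
These equations have integer coefficients. Their integer solutions supported in the support of $z$ form a lattice of full rank in the corresponding real solution space. Only finitely many such lattices arise. Hence there is an integer solution $z'=z+O(1)$ supported in the support of $z$. The nonzero entries of $z$ are of order $n$, so $z'$ has the same signs as $z$.

If $z'(\boldsymbol\chi)>0$, add the cliques on that many clean new tuples with shapes $\boldsymbol\chi$. If it is negative, remove the cliques on $|z'(\boldsymbol\chi)|$ clean old ones. Enough tuples are available provided that
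$$\theta<\pi_0^{\,J+1},\tag{C.2}$$
where $\pi_0$ is a constant such that $\pi\ge\pi_0$ with probability tending to one. The resulting graph $G_1$ has exactly the pattern counts of $G$ up to size $k-1$, and it has the required theme orders.

*Restoring the degrees.* Let $\Delta_d$ be the number of vertices of degree $d$ in $G_1$ minus that in $G$. It vanishes for $d>L+J$, and $|\Delta_d|\le\theta\varepsilon Wn+O(1)$. The pattern counts determine the numbers of stars with at most $k-2$ leaves, induced or not. Hence
$$\sum_d\Delta_d\binom di=0,\qquad0\le i\le k-2.\tag{C.3}$$

Consider the unmarked components of $G_0$ that are stars with $d$ leaves, where $d=0$ means an isolated vertex. A first and second moment computation shows that, with probability tending to one, there are at least $na^de^{-(b+\varepsilon W)(d+1)}/(4\,d!)$ of them. Suppose that
$$\theta\varepsilon W<\min_{d\le L+J}\frac{a^d}{4\,d!}\,e^{-(b+\varepsilon W)(d+1)}.\tag{C.4}$$
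We can then remove $\Delta_d$ such stars for each $d$ with $\Delta_d>0$. On the freed vertices, we create $-\Delta_d$ stars with $d$ leaves for each $d$ with $\Delta_d<0$.

By (C.3), this preserves the number of vertices, the number of leaves, all pattern counts up to size $k-1$, and the measure of theme orders. The centres of the stars correct the degree frequencies. After relabelling, we obtain $G'\in\mathcal F_k(G)$.

*Choice of the parameters.* For arbitrary $\varepsilon$, take $L=0$. There are linearly many isolated vertices in $G_0$, so (C.2) and (C.4) hold for small $\theta$.

For small $\varepsilon$, take $L=\lceil\lambda^{1/3}\rceil$. By following a shortest path to the nearest vertex of degree greater than $L$, we see that the number of vertices within distance $k$ of such a vertex in $G_0$ is at most
$$\sum_{d_v>L}\big(1+kd_vL^{k-1}\big).$$
By (F1), this is $O(L^ke^{-L})n$. Also, $|\chi|\le(L+1)^k$ for every tame shape. With $\eta$ small enough, we may thus take $\pi_0=1-O(\lambda^{-2})$, and (C.2) holds with $1-\theta=O(\lambda^{-2})$. The right side of (C.4) is $e^{-O(L\log L)}$, which is much larger than $\varepsilon=e^{-\lambda}$. So (C.4) holds as well. ∎

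### C.3. The verdict

We fix $\varepsilon$ and work with graphs $G$ satisfying (F1), (F2) and the conclusion of Lemma C.1. Theorem 3.1 and the identities (3.1)–(3.4) apply to every sequence of such graphs. Define
$$\Psi(H)=\int\frac{P(t)}{t+2}\,d\mu_H,\qquad\Theta(H)=\int P\,d\mu_H.$$
Since $P$ vanishes at $0$ and on the support of $\nu$, we have, up to $o(n)$,
$$\Theta(G)=\sigma\alpha\varepsilon n,\qquad\Psi(G)=\sigma\beta\varepsilon n,\qquad\Psi(G')=\sigma(1-\theta)\beta\varepsilon n.$$

By Theorem 3.1, $\rho(\mathbf H)\ge\rho(G')-\delta n$ with probability at least $1-n^{-\delta n/2}$. Choose $\delta>0$ small. Since $\sigma P(-2)<0$, identity (3.2) gives on this event
$$\sigma\Psi(\mathbf H)\le2(1-\theta)\beta\varepsilon n.\tag{C.5}$$

**Even $k$.** Here $\sigma=-1$, and $P(t)(t-M)\ge0$ for every integer $t\ge0$. Equivalently, $P(t)\ge(M+2)P(t)/(t+2)$. For small $\varepsilon$, (C.5) yields
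$$\Theta(\mathbf H)\ge(M+2)\Psi(\mathbf H)\ge-2(M+2)(1-\theta)\beta\varepsilon n\ge-\tfrac12\alpha\varepsilon n.$$
By (3.3), $N(K_k,\mathbf H)\ge N(K_k,G)+\alpha\varepsilon n/k!-o(n)$. So $K_k$ is a strong anti-motif.

**Odd $k$.** Here $\sigma=1$, and $P\ge0$ on all nonnegative integers. Split the edges according to whether $t_e\le2\lambda$. For small $\varepsilon$, (C.5) and (F1) yield
$$\Theta(\mathbf H)\le(2\lambda+2)\Psi(\mathbf H)+\sum_{d_v>2\lambda}d_v^{\,k-1}\le O(\lambda^{-1})\,\varepsilon n+C(2\lambda)^{k-1}\varepsilon^2n\le\tfrac12\alpha\varepsilon n.$$
By (3.3), $N(K_k,\mathbf H)\le N(K_k,G)-\alpha\varepsilon n/k!+o(n)$. So $K_k$ is a strong motif.

**Even $k$, $J\le k$ and arbitrary $\varepsilon$.** By (3.2),
$$\rho(G')-\rho(G)=\frac{2\theta\beta\varepsilon}{|P(-2)|}\,n+o(n).$$
Theorem 3.1 and (3.4) then give $R_k(\mathbf H)\ge R_k(G)+cn$ with probability at least $1-n^{-cn}$, for some $c>0$.

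Only edges with $t_e+2\ge k$ contribute to $R_k$, so (3.1) gives $N(K_k,\mathbf H)\ge R_k(\mathbf H)-o(n)$. Since $J\le k$, (F2) and (3.1) give $N(K_k,G)=R_k(G)+o(n)$. Hence $K_k$ is a strong anti-motif. This completes the proof of Theorem 4.2. ∎
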